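# Polynomial-Time Approximation Schemes for Trees with Degree Bounds at Least Three in Low-Dimensional Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a shortest tree that connects given points of a metric space and obeys an upper bound on the degree of each point. We give a deterministic polynomial-time approximation scheme for metrics of fixed doubling dimension when every bound is at least three. No bound is violated, and the exponent of the running time depends on neither the accuracy nor the dimension. The scheme handles both spanning trees and Steiner trees. In particular, it applies to degree-3 and degree-4 minimum spanning trees in the Euclidean plane, for which the best previous scheme took quasi-polynomial time.

For spanning trees we also control a third objective. The longest edge of the $(1+\varepsilon)$-approximate tree can be kept within a factor of optimal that depends only on $\varepsilon$.

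## 1 Introduction

### 1.1 Motivation

A communication network should be short, should not overload any node, and should avoid long links. Ravi, Marathe, Ravi, Rosenkrantz and Hunt [22] showed that these goals are compatible under the triangle inequality. For every $b\ge3$ they find a spanning tree of maximum degree at most $b$ whose total length and longest edge are both within twice the optimum.

Their reason for assuming the triangle inequality was that costs are usually geographic distances. For such distances one would hope to lose almost nothing in total length. This has been achieved for traveling salesman tours and for Steiner trees without degree bounds [2, 18], but degree-bounded trees have resisted. Arora and Chang [3] obtained a quasi-polynomial-time approximation scheme. To our knowledge, no polynomial-time scheme has been found since, even for degree three or four in the plane. We give one.

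### 1.2 Degree-bounded trees in low dimension

An instance consists of a metric on a set $V$ of $n$ points, a set $R\subseteq V$ of *terminals*, and an integer bound $b_v$ for each $v\in V$. A tree on a subset of $V$ is *feasible* if it contains $R$ and each of its vertices $v$ has degree at most $b_v$. Let $OPT$ be the minimum length of a feasible tree. The spanning tree problem is the case $R=V$.

The metric has *doubling dimension* at most $D$ if every ball can be covered by $2^D$ balls of half its radius.

**Theorem 1.1** *There is a deterministic algorithm that, given $0<\varepsilon\le1/2$ and an instance of doubling dimension at most $D$ in which $b_v\ge3$ for all $v$, outputs a feasible tree of length at most $(1+\varepsilon)OPT$. Its running time is $2^{2^{(1/\varepsilon)^{O(D)}}}$ times a fixed polynomial in the input size.*

**Corollary 1.2** *For every fixed $d$, the minimum spanning tree problem in Euclidean $\mathbb R^d$ with degree bounds at least three has a polynomial-time approximation scheme.*

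To derive the corollary, scale the points so that all distances are at least $1/\varepsilon$, and round each distance up to an integer. The result is a metric of doubling dimension $O(d)$ within a factor $1+\varepsilon$ of the scaled Euclidean one.

### 1.3 Adding the bottleneck objective

The *bottleneck* of a tree is the length of its longest edge. The next theorem holds in every metric.

**Theorem 1.3** *Suppose $R=V$ and $b_v\ge3$ for all $v$. Given $0<\varepsilon\le1/2$ and a feasible tree $T$, one can find in polynomial time a feasible tree that is at most $1+\varepsilon$ times as long as $T$ and whose bottleneck is at most $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times the minimum bottleneck of any spanning tree.*

In fixed dimension, the two theorems together give a single spanning tree that obeys the degree bounds, has nearly optimal length, and has bottleneck within a constant factor of optimal.

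### 1.4 Techniques

Geometric approximation schemes usually cut the space into cells and repair the solution along the cuts. Here a repair can overload a vertex, and the nearest unused degree may be far away. We use two structural results instead.

1. **Degree bounds can be replaced by prices.** Each vertex may exceed its bound at a price per unit that depends only on the spacing of the points around it. Any solution of the priced problem can be made feasible at a loss of a factor $1+O(\varepsilon)$.
2. **Connectivity can be made local.** After adding edges of negligible total cost to an optimal tree, every two terminals are joined by a path that stays close to them.

Given these results, the priced problem splits into independent subproblems of constant size.

Section 2 discusses related work. Sections 3 and 4 prove the two structural results. Section 5 proves Theorem 1.1, and Section 6 proves Theorem 1.3.

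## 2 Related work

### 2.1 Degree-bounded trees

In the plane, some minimum spanning tree (MST) has maximum degree at most five [19]. The problem is NP-hard for degree three [20] and for degree four [11]. Khuller, Raghavachari and Young [16] obtained ratios $3/2$ and $5/4$ for these two cases. Chan [8] improved them to $1.402$ and $1.143$, and Jothi and Raghavachari [15] improved the second to about $1.138$. In doubling metrics, a tree within $1+\varepsilon$ of the MST exists if degree $2^{O(D)}\log(1/\varepsilon)$ is allowed [14].

For general costs, Singh and Lau [23] attain the optimal cost while exceeding each bound by at most one. For general metrics and a uniform bound $b$, Chan, Fung, Lau and Yung [9] obtain ratio $1+1/(b-1)$ with no violation.

We use two earlier ways of lowering degrees. One is the flow-based method of Fekete, Khuller, Klemmstein, Raghavachari and Young [10], restated as Lemma 3.2. The other is the short-cutting among siblings from [22], which we use in Section 6.

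### 2.2 Approximation schemes and spanners

Approximation schemes in doubling metrics are known for tours [6] and for Steiner trees and forests without degree bounds [5]. Rao and Smith [21] introduced light spanners into geometric approximation schemes. Our final decomposition uses the shifting technique [13].

The graph in Section 4 is a greedy spanner [1] started from a given tree. Spanners of weight $O(\mathrm{MST})$ in doubling metrics are due to Gottlieb [12]. Bartal, Filtser and Neiman [4] trade larger stretch for weight close to that of the MST. Our analysis uses a potential that decreases from scale to scale, an idea found in [7, 17]. We give a direct proof of the form we need.

## 3 Replacing degree bounds by prices

### 3.1 Background

We write $|uv|$ for distance, $B(v,r)$ for a closed ball, $w(G)$ for the total length of a graph, and $x^+=\max(x,0)$. A function $f$ is *Lipschitz* if $|f(u)-f(v)|\le|uv|$ for all $u,v$. For $\rho\le r$, a ball of radius $r$ can be covered by $(2r/\rho)^D$ balls of radius $\rho$.

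Throughout Sections 3–5 we assume $D\ge1$ and $\varepsilon\le1/10$. We prove a ratio of $1+O(\varepsilon)$ with an absolute constant, which suffices after rescaling $\varepsilon$. Put
$$J=\left\lceil\varepsilon^{-2}(32/\varepsilon^4)^{2D}\right\rceil .$$
For a set $S$ of at least $J$ points, let $\sigma_S(v)$ be the smallest $r$ such that $B(v,r)$ contains $J$ points of $S$. This function is positive and Lipschitz.

**Fact 3.1** *Let $T$ be a rooted tree and let $\varphi\ge0$ be a function on its vertices. Then*
$$\sum_v\varphi(v)(\deg_T(v)-2)\le\sum_{uv\in T,\ u\text{ parent of }v}(\varphi(u)-\varphi(v)).$$
*If $\varphi$ is Lipschitz, the right side is at most $w(T)$.*

**Proof:** On the right, the coefficient of $\varphi(v)$ is $\deg_T(v)$ at the root and $\deg_T(v)-2$ elsewhere. □

For a tree $T$, define
$$\tau(T)=\max\Big\{\sum_v f(v)(\deg_T(v)-b_v)\ :\ f\ge0\text{ Lipschitz on the vertices of }T\Big\}.\tag{1}$$
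A vertex is *overloaded* if its degree exceeds its bound.

**Lemma 3.2 (Fekete et al. [10], in dual form)** *From $T$ one can compute in polynomial time a tree on the same vertices that obeys all bounds and has length at most $w(T)+\tau(T)$.*

**Proof:** Consider shipping units of degree between vertices so that no vertex remains overloaded, where a unit sent from $u$ to $v$ costs $|uv|$. This minimum-cost flow problem is feasible because the average degree is less than two. Its linear programming dual is (1).

Take an integral optimal flow. By the triangle inequality, we may assume that only overloaded vertices ship, that each ships exactly its excess, and that all shipments are direct.

To carry out one shipment from $u$ to $v$, choose a neighbor $x$ of $u$ that is not on the current tree path from $u$ to $v$. Replace $ux$ by $vx$. The result is a tree, and its length has grown by at most $|uv|$. □

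### 3.2 Overview

Define the *price* of a point $v$ to be $\pi(v)=3J\sigma_V(v)$. For a graph $G$, let
$$\mathrm{cost}(G)=w(G)+\sum_v\pi(v)\,(\deg_G(v)-b_v)^+ .$$

**Theorem 3.3** *Suppose $n\ge J$ and $b_v\ge3$ for all $v$. Given a graph $G$ that connects all terminals, one can compute in polynomial time a feasible tree of length at most $(1+8\varepsilon)\,\mathrm{cost}(G)$.*

The difficult case is a tree with many edges running side by side. Call two distinct edges $e,e'$ *parallel* if their ends can be named $e=ux$ and $e'=u'x'$ so that
$$|uu'|,\ |xx'|\ \le\ \tfrac{\varepsilon}{2}\min(|e|,|e'|).$$
We first eliminate parallel edges. We then show that capping $f$ in (1) at the local spacing of the points hardly changes the maximum.

### 3.3 The Algorithm

**Input:** A graph $G$ that connects all terminals.

**Output:** A feasible tree.

1. Let $T$ be a tree in $G$ containing $R$. If no vertex is overloaded, output $T$.
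2. For each overloaded $v$, take those of its $J$ nearest points that are not yet in $T$, and use them to subdivide one edge at $v$. Let $S$ be the resulting vertex set.
3. While $T$ has parallel edges $ux$ and $u'x'$, do the following. Delete $u'x'$. Name the ends so that $ux$ lies in the component of $u'$. Add $xx'$.
4. Apply Lemma 3.2 and output the result.

Each iteration of Step 3 replaces an edge by a strictly shorter one. If all pairs are ranked by length, the sum of the ranks of the tree edges decreases. Hence there are at most $n^3$ iterations.

### 3.4 Performance Guarantee

For a tree $T$ on $S$, let $\tau'(T)$ be the maximum in (1) under the additional constraint $f\le\sigma_S$. Both $\tau$ and $\tau'$ are nonnegative, since $f=0$ is allowed.

**Lemma 3.4** *After Step 3, $\ w(T)+(1-\varepsilon)\tau'(T)\le\mathrm{cost}(G)$.*

**Proof:** Step 2 adds length at most $2J\sigma_V(v)$ for each overloaded $v$. It preserves all existing degrees, and the new vertices have degree two. It also ensures that $\sigma_S(v)=\sigma_V(v)$ for each overloaded $v$. Since $\tau'(T)\le\sum_v\sigma_S(v)(\deg_T(v)-b_v)^+$, the inequality holds after Step 2.

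Consider an iteration of Step 3, and let $e'=u'x'$. The length changes by $|xx'|-|e'|$. One unit of degree moves from $u'$ to $x$, so $\tau'$ grows by at most $|u'x|\le|e'|+|xx'|$. The left side therefore changes by at most $2|xx'|-\varepsilon|e'|\le0$. □

**Lemma 3.5** *If a tree $T$ on $S$ has no parallel edges, then $\tau(T)\le\tau'(T)+8\varepsilon\,w(T)$.*

**Proof:** Let $f$ attain $\tau(T)$. Since $\tau(T)\ge0$ and $b_v\ge3$, we have $\sum f(v)\deg_T(v)\ge3\sum f(v)$. Fact 3.1 gives $\sum f(v)\deg_T(v)-2\sum f(v)\le w(T)$. Together these imply
$$\sum_v f(v)\le w(T),\qquad\sum_v f(v)\deg_T(v)\le3w(T).\tag{2}$$

The function $\min(f,\sigma_S)$ is admissible for $\tau'$. Let $\varphi=(f-\sigma_S)^+$ be the remainder of $f$. Root $T$ anywhere. By Fact 3.1,
$$\tau(T)-\tau'(T)\le\sum_v\varphi(v)(\deg_T(v)-b_v)\le\sum_{e=uv,\ u\text{ parent of }v}(\varphi(u)-\varphi(v)).$$
We bound the terms on the right in three cases.

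*Case 1: $|e|\le\varepsilon f(u)$ or $\varphi(u)\le\varepsilon f(u)$.* A term is at most $2|e|$ and also at most $\varphi(u)$, so here it is at most $2\varepsilon f(u)$. By (2), these terms total at most $6\varepsilon w(T)$.

*Case 2: $f(u)\le\varepsilon|e|$.* The term is at most $\varepsilon|e|$. These terms total at most $\varepsilon w(T)$.

*Case 3: neither case applies.* Then
$$\varepsilon f(u)<|e|<f(u)/\varepsilon\qquad\text{and}\qquad\sigma_S(u)<(1-\varepsilon)f(u).$$
Choose $J$ points of $S$ in $B(u,\sigma_S(u))$. Since $f$ is Lipschitz, each such point $z$ satisfies $\varepsilon f(u)<f(z)<2f(u)$. The term is at most $f(u)$, so we can pay for it by charging $f(z)/(\varepsilon J)$ to each of these $J$ points.

Now fix $z$. An edge that charges $z$ has length greater than $\varepsilon f(z)/2$, and both its ends lie in $B(z,2f(z)/\varepsilon^2)$. Cover this ball by $(32/\varepsilon^4)^D$ balls of radius $\varepsilon^2f(z)/8$. Two such edges with their ends in the same pair of small balls would be parallel. Thus $z$ is charged at most $(32/\varepsilon^4)^{2D}\le\varepsilon^2J$ times.

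By (2), the total charge is at most $\varepsilon\sum_zf(z)\le\varepsilon w(T)$. □

By Lemmas 3.2, 3.5 and 3.4, the output has length at most
$$(1+8\varepsilon)w(T)+\tau'(T)\le(1+8\varepsilon)\big(w(T)+(1-\varepsilon)\tau'(T)\big)\le(1+8\varepsilon)\,\mathrm{cost}(G).$$
This proves Theorem 3.3.

## 4 Making connectivity local

In this section we assume $|R|>J$ and write $\sigma=\sigma_R$. Note that $\pi\le3J\sigma$.

### 4.1 Background

Define a second metric on $V$ by
$$\|uv\|=|uv|+\sigma(u)+\sigma(v)\qquad(u\ne v).$$
Let $W(G)$ be the total length of $G$ in this metric. Adding an edge $e$ to a graph raises its cost, including prices, by at most $3J\|e\|$.

Fix an optimal feasible tree $T^*$. By deleting and short-cutting non-terminals, we may assume that each of its non-terminals has degree at least three.

**Claim 4.1** $W(T^*)\le10J\cdot OPT$.

**Proof:** The terminals lie on a tour of length at most $2\,OPT$. For a terminal $v$, the value $\sigma(v)$ is at most the length of the next $J-1$ steps of this tour. Hence $\sum_{v\in R}\sigma(v)\le2J\cdot OPT$.

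Fact 3.1 gives $\sum_{v\in T^*}\sigma(v)(\deg_{T^*}(v)-2)\le OPT$. The coefficient of $\sigma(v)$ here is at least $1$ for a non-terminal and at least $-1$ for a terminal. Thus $\sum_{v\in T^*}\sigma(v)\le(4J+1)OPT$. Using the same inequality again,
$$W(T^*)=OPT+\sum_{v\in T^*}\sigma(v)\deg_{T^*}(v)\le2\,OPT+2(4J+1)OPT\le10J\cdot OPT.\qquad□$$

**Claim 4.2** *Let $\rho\le r$, and let $P\subseteq S$ lie in a ball of radius $r$. If $|uv|+\sigma_S(u)+\sigma_S(v)\ge\rho$ for all distinct $u,v\in P$, then $|P|\le J(16r/\rho)^D$.*

**Proof:** Cover the ball by $(16r/\rho)^D$ balls of radius $\rho/8$. If one of them held $J$ points of $P$, then for any two of these points all three summands would be at most $\rho/4$. □

### 4.2 Completing a tree to a spanner

Put
$$t=\lceil J^3/\varepsilon\rceil,\qquad\Lambda=100t^2.$$
Since $J\le t$, $D\le\log_2t$ and $t>10^6$, we have
$$2^t>J(48t\Lambda)^D.\tag{3}$$
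For the rest of this section, all lengths of edges, paths and trees are measured by $\|\cdot\|$.

**Theorem 4.3** *There is a graph $G^*\supseteq T^*$ with $W(G^*\setminus T^*)=O(W(T^*)/t)$ in which every two terminals $u,v$ are joined by a path of length at most $\Lambda\|uv\|$. The constant in the $O(\cdot)$ is absolute.*

Start with $T^*$ and scan the pairs of terminals in nondecreasing order of length. Add the edge $uv$ if the current distance between $u$ and $v$ exceeds $\Lambda\|uv\|$. Let $G^*$ be the final graph. It has the required paths, so only the length of the added edges needs to be bounded.

For each integer $j$, we use the following notation.

- $F_j$ is the set of added edges with length in $[2^j,2^{j+1})$.
- $H_j=T^*\cup\bigcup_{i<j}F_i$, and $r_j=t2^j$.
- $Q_j$ is a maximal set of ends of edges of $F_j$ whose pairwise distances in $H_j$ exceed $r_j$.

**Lemma 4.4** *We have $|F_j|\le2|Q_j|$. Moreover, each $p\in Q_j$ has a "mate" in $Q_j$ whose distance from $p$ is at most $3r_j$ in $H_{j+1}$ and at least $20r_j$ in $H_j$.*

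**Proof:** Write $r=r_j$. Map each end of an edge of $F_j$ to a point of $Q_j$ within distance $r$ in $H_j$. Each point of $Q_j$ maps to itself. This turns $F_j$ into a multigraph on $Q_j$ with no isolated vertex.

Adjacent vertices of the multigraph are within $2r+2^{j+1}\le3r$ in $H_{j+1}$. By the rule for adding edges, they are at least $\Lambda2^j-2r\ge20r$ apart in $H_j$. This provides the mates.

Suppose the multigraph has a cycle with $g$ edges. When the last of them was added, its ends were already joined by a path of length at most $3gr$. So $3gr>\Lambda2^j$, which gives $g>2t+1$.

Consequently, a subgraph of minimum degree three would contain at least $2^t$ vertices within $t$ steps of any one of its vertices. These points would lie in a ball of radius $3rt$.

On the other hand, distinct $p,q\in Q_j$ satisfy $\|pq\|\ge r/\Lambda$. Otherwise $\|pq\|<2^j$, and $H_j$ would join them by a path shorter than $r$. Claim 4.2 with $S=R$ therefore allows at most $J(48t\Lambda)^D$ points of $Q_j$ in that ball. This contradicts (3).

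So every subgraph has a vertex of degree at most two, and hence $|F_j|\le2|Q_j|$. □

### 4.3 A potential function argument

**Lemma 4.5** $\sum_jr_j|Q_j|=O(W(T^*))$.

**Proof:** Fix a terminal $z_0$, and let $h$ be a positive integer constant to be chosen later. Put
$$Z_j=\{z_0\}\cup Q_{j+h}\cup Q_{j+2h}\cup\cdots .$$
Let $\Phi_j$ be the minimum length of a tree in $H_j$ containing $Q_j\cup Z_j$. Then $\Phi_{j+h}\le\Phi_j\le W(T^*)$. We show that, for an absolute constant $c$ independent of $h$,
$$r_j|Q_j|\le c\,(\Phi_j-\Phi_{j+h})+c\,r_j|Z_j|.\tag{4}$$

Write $r=r_j$, and regard edges as line segments. Let $Y_0$ be a tree attaining $\Phi_j$, and let $Y_1$ be its minimal subtree containing $Z_j$.

Call $p\in Q_j$ *near* if its distance to $Y_1$ along $Y_0$ is at most $r/4$. Its *foot* is then the closest point of $Y_1$ along $Y_0$. The feet of distinct near points are more than $r/2$ apart in $H_j$.

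For each point of $Q_j$ that is not near, take the first $r/4$ of its path to $Y_1$. These segments are disjoint and lie outside $Y_1$. So at most $4(\Phi_j-W(Y_1))/r$ points are not near.

We now shorten a tree $Y$, initially $Y_1$, by a sequence of exchanges. Some points of $Y$ are *marked*. Initially these are the points of $Z_j$ and the branch points, at most $2|Z_j|$ in all. Leaves and branch points will always be marked. Call a near point *free* if its foot is still in $Y$ and is more than $10r$ along $Y$ from every mark.

*The exchange.* Suppose two free points $p,q$ are within $6r$ in $H_{j+1}$, but their feet are more than $10r$ apart along $Y$.

- On the path from the foot of $p$ to the foot of $q$, delete the interior of the initial segment of length $10r$. This segment contains no mark.
- Join the two feet by a new edge that represents a walk in $H_{j+1}$ of length at most $6.5r$.
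- Mark the two feet and the far end of the deleted segment.

The result is a tree containing $Z_j$, and it is shorter by at least $3r$. Perform exchanges until none is possible, and let $k$ be their number. The final tree yields a connected subgraph of $H_{j+1}$ that contains $Z_j$ and is no longer. Therefore
$$\Phi_{j+h}\le W(Y_1)-3rk.\tag{5}$$

*Points that are not free.* There are at most $2|Z_j|+3k$ marks, and they divide $Y$ into fewer than that many paths. Each of these paths is either a new edge or a path of $Y_1$. Since feet are more than $r/2$ apart, each path has $O(1)$ feet within $10r$ of its ends. Each exchange also deletes only $O(1)$ feet. Including the points that are not near, and using (5), the number of points of $Q_j$ that are not free is
$$O\big(|Z_j|+(\Phi_j-\Phi_{j+h})/r\big).$$

*Free points.* Suppose two free points are within $6r$ in $H_{j+1}$. No exchange applies, so their feet are within $10r$ along $Y$. The path between the feet contains no mark and is thus a path of $H_j$. This has two consequences.

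- The mate of a free point is not free, since otherwise the two would be within $10.5r$ in $H_j$.
- Only $O(1)$ free points share a mate, since their feet lie on one path of $H_j$ of length at most $20r$.

So the free points outnumber the others by at most a constant factor. This proves (4).

Finally, sum (4) over all $j$ with $Q_j\ne\emptyset$, and let $\Psi=\sum_jr_j|Q_j|$. The differences $\Phi_j-\Phi_{j+h}$ total at most $hW(T^*)$. For each such $j$, the existence of a mate gives $r_j\le W(T^*)$, so these $r_j$ total at most $2W(T^*)$. Hence
$$\Psi\le c(h+2)W(T^*)+c\,\Psi\sum_{i\ge1}2^{-ih}.$$
Choose $h$ so that the last term is at most $\Psi/2$. □

By Lemmas 4.4 and 4.5, the added edges have total length at most $\sum_j2^{j+2}|Q_j|=O(W(T^*)/t)$. This proves Theorem 4.3.

## 5 The approximation scheme: Proof of Theorem 1.1

### 5.1 Instances with few terminals

The case $|R|\le1$ is trivial. Suppose $2\le|R|\le J$, and let $\delta$ be the diameter of $R$. Then $\delta\le OPT\le J\delta$. Some optimal tree has fewer than $J$ non-terminals and fewer than $2J$ edges, and it lies within distance $J\delta$ of any fixed terminal.

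Partition this ball into at most $(2J^2/\varepsilon)^D$ parts of diameter at most $2\varepsilon\delta/J$. In each part keep the $J$ non-terminals with the largest bounds, or all of them if there are fewer. The non-terminals of the optimal tree can be moved to distinct kept points of their parts without lowering their bounds. This adds at most $8\varepsilon\delta$ to the length. Exhaustive search on the terminals and the kept points therefore gives ratio $1+8\varepsilon$.

From now on we assume $|R|>J$.

### 5.2 Overview

We group pairs of terminals into bands according to their length $\|\cdot\|$. For each band we cut $V$ into cells at a scale much larger than the lengths in that band. Each cell connects its own pairs, taking the pairs of lower bands as already connected. The degree allowance of each vertex is given to at most one cell, so the subproblems are independent.

The decomposition depends on two shifts $\alpha,\beta\in\{0,\dots,t-1\}$.

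**Bands.** For each integer $i$, let $a_i=\Lambda^{\alpha+ti}$. *Band $i$* consists of the terminal pairs with $a_i\le\|uv\|<a_{i+1}$. Let $L_i$ be the graph formed by all terminal pairs with $\|uv\|<a_i$.

**Cells.** Put $m_i=\Lambda a_{i+1}$ and $\Delta_i=4tm_i$. Cells and balls are defined by the original metric $|\cdot|$. Choose a maximal set of *centers* with pairwise distances greater than $\Delta_i$, in a fixed order that does not depend on $\beta$. Assign each point of $V$ to the first center within distance $\Delta_i+4\beta m_i$. The classes of this assignment are the *cells* of band $i$.

**Candidates.** For a cell $C$ of band $i$, let $U$ be the set of points within distance $2m_i$ of $C$. A terminal $v$ is *crowded* if $\sigma(v)<a_i/4$. A non-terminal $v$ is *crowded* if $\sigma_V(v)<a_i/4$. In both cases $\pi(v)<Ja_i$.

Among the crowded terminals of $U$, choose a maximal set of *representatives* with pairwise distances greater than $a_i/4$. Do the same, separately, among the crowded non-terminals of $U$. The *candidates* of $C$ are these representatives together with the uncrowded points of $U$.

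**The subproblem of a cell.** Set $b^C_v=b_v$ if $v\in C$ and $a_i\le\sigma(v)<a_{i+1}$. Otherwise set $b^C_v=0$. For an edge set $E$, define
$$\mathrm{cost}_C(E)=w(E)+\sum_v\pi(v)(\deg_E(v)-b_v^C)^+ .$$
We say that $E$ *serves* $C$ if $E\cup L_i$ connects every pair of band $i$ that has an end in $C$.

### 5.3 The Algorithm

**Input:** An instance with $|R|>J$ and all $b_v\ge3$.

**Output:** A feasible tree of length $(1+O(\varepsilon))OPT$.

1. For each of the $t^2$ choices of $(\alpha,\beta)$, perform Steps 2 and 3.
2. For each cell $C$ of each nonempty band, search exhaustively for an edge set on the candidates of $C$ that serves $C$ and minimizes $\mathrm{cost}_C$.
3. Let $G_{\alpha,\beta}$ be the union of these edge sets.
4. Apply Theorem 3.3 to the graph $G_{\alpha,\beta}$ of least cost, and output the result.

Lemma 5.2 below shows that the edge sets sought in Step 2 exist.

The candidates of a cell lie within $3\Delta_i$ of its center. Apply Claim 4.2 with $\rho=a_i/4$, using $S=R$ for the terminals and $S=V$ for the non-terminals. The number of candidates is at most
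$$N=2J(768\,t\Lambda^{t+1})^D=2^{(1/\varepsilon)^{O(D)}}.$$
There are at most $n^2$ nonempty bands, each with at most $n$ cells. For each cell we test at most $2^{N^2}$ edge sets, and each test takes polynomial time. This gives the running time in Theorem 1.1.

### 5.4 Performance Guarantee

Let $\mathrm{opt}_C$ be the minimum found in Step 2. Sums over $C$ range over the cells of all nonempty bands.

**Lemma 5.1** *The graph $G_{\alpha,\beta}$ connects all terminals, and $\mathrm{cost}(G_{\alpha,\beta})\le\sum_C\mathrm{opt}_C$.*

**Proof:** By induction over the nonempty bands in increasing order, the graph connects every pair in every band. The bound on the cost holds because $\sum_Cb^C_v\le b_v$ for each $v$. □

We compare the subproblems with the graph $G^*$ of Theorem 4.3. For each terminal pair $uv$, fix a path $P_{uv}$ in $G^*$ with $W(P_{uv})\le\Lambda\|uv\|$.

For a cell $C$ of band $i$, consider the paths $P_{uv}$ of the pairs of band $i$ that have an end in $C$. Let $E_C$ be the set of edges $e$ on these paths with $\|e\|\ge a_i/3$. Each $e\in E_C$ has both ends within $m_i$ of $C$, and
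$$a_i/3\le\|e\|<\Lambda a_{i+1}.\tag{6}$$

**Lemma 5.2** *For every cell $C$ of band $i$, $\ \mathrm{opt}_C\le\mathrm{cost}_C(E_C)+O(Ja_i)\,|E_C|$.*

**Proof:** Let $\bar v$ denote a terminal nearest to $v$. Then $|v\bar v|\le\sigma(v)$ and $\sigma(\bar v)\le2\sigma(v)$.

For each non-terminal end $v$ of an edge of $E_C$ with $\sigma(v)<a_i/3$, add the edge $v\bar v$. This adds at most $2|E_C|$ edges. Each has $\|v\bar v\|\le4\sigma(v)<2a_i$, so it raises $\mathrm{cost}_C$ by $O(Ja_i)$.

We check that the enlarged set serves $C$. If an edge $xy$ of a path $P_{uv}$ was omitted from $E_C$, then $\|\bar x\bar y\|\le3\|xy\|<a_i$. So for a maximal run of omitted edges, the terminals nearest to its two ends are connected in $L_i$. Each end of the run is either a terminal itself or is joined to its nearest terminal by an added edge.

All edges now have their ends in $U$. Replace each crowded end by a representative of the same kind within distance $a_i/4$, using the same representative for all edges at a given point. Discard loops and duplicates.

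A crowded terminal is equal or adjacent in $L_i$ to its representative, so the resulting set still serves $C$. Each moved end adds at most $a_i/4$ in length and at most $Ja_i$ in price. □

Now choose $\alpha$ and $\beta$ independently and uniformly at random. Call an edge $e$ of $T^*$ *good* if, for the index $i$ with $a_i\le\|e\|<a_{i+1}$, both of the following hold:

- $\Lambda a_i\le\|e\|<a_{i+1}/\Lambda$;
- for each end $v$ of $e$, the ball $B(v,m_i)$ lies within one cell of band $i$.

All other edges of $G^*$ are *bad*.

**Lemma 5.3** *The expected value of $\sum_{e\text{ bad}}\|e\|$ is $O(12^D/t)\,W(T^*)$. Moreover, every edge belongs to at most $3\cdot12^D$ of the sets $E_C$.*

**Proof:** The first condition on a good edge fails for two of the $t$ values of $\alpha$.

Fix $\alpha$ and a point $v$. At most $12^D$ centers of band $i$ lie within $3\Delta_i$ of $v$. The ball $B(v,m_i)$ can meet two cells only if one of these centers $z$ satisfies
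$$\big|\,|vz|-(\Delta_i+4\beta m_i)\,\big|\le m_i.$$
Each center does so for at most one value of $\beta$. Thus an edge of $T^*$ is bad with probability at most $(2+2\cdot12^D)/t$. Theorem 4.3 bounds the total length of the edges outside $T^*$.

By (6), an edge is used in at most three bands. In band $i$, it is used only by cells whose centers lie within $3\Delta_i$ of a fixed one of its ends. There are at most $12^D$ such cells. □

**Lemma 5.4** *The expected value of $\sum_C\mathrm{opt}_C$ is at most $(1+O(\varepsilon))OPT$.*

**Proof:** We bound the right side of Lemma 5.2, inserting the good edges first.

Let $e$ be a good edge. By (6) and the definition of a good edge, it belongs to at most one set $E_C$. If it does, then $C$ is a cell of the band $i$ with $\Lambda a_i\le\|e\|<a_{i+1}/\Lambda$, and $C$ contains both ends of $e$. Each end $v$ has $\sigma(v)\le\|e\|<a_{i+1}$, and there are two possibilities.

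- If $\sigma(v)\ge a_i$, then $b^C_v=b_v$. Good edges belong to the feasible tree $T^*$, so they incur no price at $v$.
- If $\sigma(v)<a_i$, then $e$ incurs a price of at most $3Ja_i$ at $v$.

Including the error term of Lemma 5.2, the edge $e$ contributes at most
$$|e|+O(Ja_i)\le|e|+O(J/t)\|e\|.$$

A bad edge $e$ contributes at most $3J\|e\|+O(Ja_i)$ each time it is used. By (6), this is $O(J)\|e\|$.

By Lemma 5.3 and Claim 4.1, the expected total is at most
$$OPT+O(144^DJ/t)\,W(T^*)\le\big(1+O(144^DJ^2/t)\big)OPT.$$
Since $144^D\le J$ and $t\ge J^3/\varepsilon$, this is $(1+O(\varepsilon))OPT$. □

The algorithm tries every pair of shifts. By Lemmas 5.1 and 5.4, it finds a graph of cost $(1+O(\varepsilon))OPT$ that connects all terminals. Theorem 3.3 turns this graph into a feasible tree of length $(1+O(\varepsilon))OPT$. This proves Theorem 1.1.

## 6 Approximating the bottleneck: Proof of Theorem 1.3

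Let $B^*$ be the bottleneck of an MST. This is the minimum bottleneck of any spanning tree. Put $h=\lceil\log_2(2/\varepsilon)\rceil$ and $q=\lceil h/\varepsilon\rceil$.

### 6.1 The Algorithm

**Input:** A feasible spanning tree $T$, with all $b_v\ge3$.

**Output:** A feasible spanning tree with small bottleneck.

1. Choose the smallest $L=(3h)^iB^*$, with $0\le i<q$, such that the edges of $T$ with length in $(L,3hL]$ have total length at most $w(T)/q$. Such an $L$ exists because the $q$ ranges are disjoint.
2. Delete all edges longer than $L$, and reconnect the tree with MST edges. Root the resulting tree $T'$ at a leaf.
3. Find a minimum-length set $M$ of edges of $T'$ such that, for every $v$,
$$\deg_{T'}(v)-|\{\text{child edges of }v\text{ in }M\}|+[\text{parent edge of }v\text{ in }M]\le b_v.\tag{7}$$
4. For each $v$ whose child edges in $M$ are $vc_1,\dots,vc_s$ with $s\ge1$, choose a further child $c_{s+1}$. Replace $vc_2,\dots,vc_{s+1}$ by $c_1c_2,\dots,c_sc_{s+1}$.

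Step 3 is a minimum-cost flow problem with unit capacities. Hence it is solvable in polynomial time, and its optimum equals its fractional optimum.

### 6.2 Performance Guarantee

Let $k$ be the number of edges deleted in Step 2. Every edge of $T'$ has length at most $L$, and the total excess degree in $T'$ is at most $2k$.

**Lemma 6.1** *A set $M$ satisfying (7) exists with $w(M)\le2khL+\varepsilon w(T')$.*

**Proof:** We construct a fractional flow from the root downward. A vertex with degree below its bound absorbs all the flow it receives. Every other vertex $v$ adds its excess $\deg_{T'}(v)-b_v$ to what it receives. It then divides the sum equally among its $\deg_{T'}(v)-1\ge2$ children. By induction, no edge carries more than one unit, so the fractional form of (7) holds.

At most $2k$ units of flow are created. Moving them along their first $h$ edges costs at most $2khL$.

Now fix an edge $e$. Consider the flow created at the ancestor from which $e$ is the $j$th edge on the way down. At most one unit of this flow enters the first edge, and the amount is at least halved at each later step. So at most $2^{1-j}$ of it reaches $e$. Summing over $j>h$, the flow on $e$ that has not yet been paid for is at most $2^{1-h}\le\varepsilon$. □

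If $v$ has $s\ge1$ child edges in $M$, then (7) is tight at $v$, since otherwise one of them could be dropped. Thus $v$ has at least $b_v-2\ge1$ further children, and Step 4 is well defined.

The operation at $v$ lowers its degree by $s$ and raises the degrees of $c_1,\dots,c_s$ by one each. By (7), the output is a feasible tree. By the triangle inequality, its length is at most $w(T')+w(M)$.

Every new edge joins two siblings of $T'$. So the bottleneck is at most $2L\le2(3h)^qB^*$.

Finally, let $X$ be the set of edges deleted in Step 2. Then $w(T')\le w(T)-w(X)+kL\le w(T)$. By Lemma 6.1, the output has length at most
$$(1+\varepsilon)w(T)+\sum_{e\in X}(3hL-|e|).$$
Edges longer than $3hL$ contribute negatively to this sum. By Step 1, the others contribute at most $3h\,w(T)/q\le3\varepsilon w(T)$. The length is therefore at most $(1+4\varepsilon)w(T)$. Rescaling $\varepsilon$ proves Theorem 1.3.

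## 7 Conclusions and Open problems

In fixed doubling dimension, spanning and Steiner trees with degree bounds at least three can be approximated to any fixed accuracy in polynomial time, without violating any bound. Three questions remain.

1. Our running time is doubly exponential in a power of $1/\varepsilon$. Can this be reduced to a single exponential?
2. Inequality (2) uses the assumption that every bound is at least three. Is there a polynomial-time approximation scheme when bounds of two are mixed with larger bounds?
3. What is the best bottleneck factor that is compatible with length $(1+\varepsilon)OPT$?
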